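\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newcommand{\rset}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\PE}{\mathbb E}
\newcommand{\e}{\mathcal E}
\newcommand{\Cset}{\mathcal C}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\uk}{\underline{\kappa}}
\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{H\hspace{-3pt}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[The value of focusing]{Minimax bounds on the value of focusing in sparse regression models with instrumental variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{62C20, 62J05, 62P20}
\keywords{Endogeneity, Focused GMM, Minimax lower bounds, Maximum entropy, Posterior contraction}

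\begin{abstract}
Focused moment selection assigns in advance at most $\bar t$ of the $q$ instruments to every model with at most $\bar s$ of the $p$ regressors. Sabnis, Atchad\'e and Dovonon (2019) studied it under sub-Gaussian errors of scale $\sigma_0$ and a lower bound $\uk$ on the restricted eigenvalue of each model with its assigned instruments. They stated a squared contraction rate of order at least $V\bar s\log(pq)$, where $V=\sigma_0^2\bar t/(n\uk)$. We ask what rate these assumptions allow for an $s$-sparse coefficient with $2s\le\bar s$. We construct an estimator, not computationally efficient, whose squared error at any fixed confidence level is at most of order $V(1+(s/\bar s)\min\{\log q,s\log p\})$. Under growth conditions ($2\bar s\le\bar t\le p^{1/3}$, $q\ge p\bar t/\bar s$, $n\gtrsim\bar s\bar t\log q$, $p$ large), this rate is minimax in the worst case over assignments if $q$ is polynomial in $p$, if $\bar s=O(s)$, or if $\log q\gtrsim\bar s\log p$. In the remaining cases it is within a factor $O(\bar s/s)$ of minimax. Under the same growth conditions, the minimax rate for estimators that do not know the assignment is $V\log q$. With polynomially many instruments, knowing the assignment thus divides the minimax rate by a factor of order $\min\{\bar s/s,\log q\}$.
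\end{abstract}

\maketitle

\section{Introduction}
When some regressors of a linear model are correlated with the error, the coefficient vector $\theta_\star\in\rset^p$ is usually recovered from instruments $w_i\in\rset^q$ through the moment equations
\[
\PE[w_{ik}(y_i-x_i'\theta_\star)]=0,\qquad k=1,\ldots,q,\quad i=1,\ldots,n.
\]
The generalized method of moments (GMM) of \citet{hansen} minimizes a quadratic form in the $q$ sample moments. If $p$ and $q$ exceed $n$, the noise in that form can overwhelm the signal, even when $\theta_\star$ has only $s$ non-zero components.

One remedy replaces the quadratic form by the largest sample moment. This leads to the convex programs of \citet{gautier} and \citet{belloni}. The latter paper assumes that any $m$ regressors are identified by \emph{some} $m$ instruments, with smallest singular value at least $\sigma_{\min}(m)$. For $m/s$ large enough it obtains a squared error of order $m\log q/(n\sigma_{\min}(m)^2)$. These estimators make no use of which instruments go with which regressors. A second remedy, the focused GMM of \citet{fanliao}, starts from exactly that information: a rule fixed in advance attaches a small set of instruments to each candidate model.

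\citet{sabnis} proposed a quasi-Bayesian version of focused GMM for a general rule. Each model with at most $\bar s$ regressors receives at most $\bar t$ instruments, and its restricted eigenvalue with these instruments is at least $\uk$. For sub-Gaussian errors of scale $\sigma_0$, their stated squared contraction rate is
\begin{equation}\label{eq:source}
8\,\frac{\bar\kappa_1^2}{\uk}\,(\bar s+s)\log(pq)\,V,\qquad\text{where}\quad V\eqdef\frac{\sigma_0^2\bar t}{n\uk},
\end{equation}
and $\bar\kappa_1^2\ge\uk$ is a further design constant. This rate shows no benefit from knowing the rule, since minimizing the largest sample moment over sparse vectors already gives $V\log q$. It also deteriorates with $\bar s$, although a larger $\bar s$ is a stronger assumption. We study how far (\ref{eq:source}) can be lowered, by any method, and what knowledge of the rule is worth.

We make three contributions, all for $2s\le\bar s$ and at a fixed confidence level. First, for every rule we construct an estimator with squared error at most of order
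\begin{equation}\label{eq:rate}
V\Big(1+\frac{s}{\bar s}\min\{\log q,\ s\log p\}\Big)
\end{equation}
(Theorem \ref{thm:upper}). The correlations among the instruments and the first-stage errors are unrestricted. The logarithm disappears once $\bar s\ge s\log q$. The estimator requires a combinatorial search.

Second, under the growth conditions H\ref{H2} below, we show that (\ref{eq:rate}) cannot be improved in the worst case over rules if $q$ is polynomial in $p$, if $\bar s=O(s)$, or if $\log q\gtrsim\bar s\log p$ (Theorem \ref{thm:lower}). In particular, when $\bar s\asymp s$, the product $\bar s\log(pq)$ in (\ref{eq:source}) can be reduced to $\log q$ or to $\bar s\log p$, but not in general to $\log p$. Outside these three regimes our bounds can differ, by a factor $O(\bar s/s)$ at most.

Third, under H\ref{H2}, the minimax rate is $V\log q$ for estimators that do not know the rule. So when (\ref{eq:rate}) is of smaller order than $V\log q$, no sharper analysis of the estimators of \citet{gautier} or \citet{belloni} can reach it under these assumptions. To our knowledge, neither the rate (\ref{eq:rate}) nor this separation has appeared before.

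The upper bound rests on a greedy argument adapted from the no-dimension Helly theorem of \citet{helly}; see \citet{ivanov24,ivanov26} for non-Euclidean versions. We run it with an entropy or a log-determinant in place of the squared norm. We combine it with the projection inequality of \citet{csiszar} and the change of measure used in PAC-Bayesian bounds \citep{catoni}. The lower bounds use known testing arguments for sparse regression \citep{ingster,raskutti,verzelen}. They also use the difficulty of estimating the sum of a sparse vector \citep{cailow}, which \citet{caiguo} exploited in regression. The new part there is the construction of instruments for which these testing problems satisfy the assumptions of \citet{sabnis}.

Section \ref{sec:model} gives the model, the estimator and the upper bound. It also explains why the quasi-posterior of \citet{sabnis} does not itself attain (\ref{eq:source}). Section \ref{sec:lower} contains the lower bounds and the two designs behind them. Proofs are in Section \ref{sec:proofs}.

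\subsection{Notation}
A model $\delta$ is a set of regressor indices, and $\Delta_m$ is the family of models of size at most $m$. We write $\rset^p_\delta$ for the vectors supported on $\delta$, $\mathbf 1_\delta$ for the indicator vector, and $\mathbf e_j$ for the unit vectors. The Euclidean and operator norms are $\|\cdot\|_2$, the number of non-zero components is $\|\cdot\|_0$, and $\preceq$ is the positive semidefinite order. The letters $c,C$ denote positive absolute constants that may change from line to line.

\section{Model and Method}\label{sec:model}
We use the data-generating assumption of \citet{sabnis}.

\begin{assumption}\label{H1}
The vectors $(y_i,x_i,w_i,\epsilon_i)$, $1\le i\le n$, are independent and identically distributed, and $y_i=x_i'\theta_\star+\epsilon_i$ with $\|\theta_\star\|_0\le s$. For all $u\in\rset^n$,
\[
\PE\big(e^{\langle u,\epsilon\rangle}\mid w_1,\ldots,w_n\big)\le e^{\sigma_0^2\|u\|_2^2/2}.
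\]
\end{assumption}

Let $z$ denote the data. Let $X\in\rset^{n\times p}$ and $W\in\rset^{n\times q}$ be the matrices of regressors and instruments, with the columns $W_k$ of $W$ rescaled to unit length. Throughout, $2\le2s\le\bar s\le p$.

A \emph{rule} is a non-random map $T$ that assigns to each $\delta\in\Delta_{\bar s}$ a set $T_\delta$ of at most $\bar t$ instruments. We write $W_{T_\delta}$ for the corresponding columns of $W$. The restricted eigenvalue condition is the event
\[
\e_T\eqdef\Big\{\|W_{T_\delta}'Xh\|_2^2\ge n\uk\|h\|_2^2\ \text{ for all }\delta\in\Delta_{\bar s},\ h\in\rset^p_\delta\Big\}.
\]
\citet{sabnis} work on a smaller event, on which also
\begin{equation}\label{eq:extra}
\max_{\delta\in\Delta_{\bar s}}\max_j\|W_{T_\delta}'X_j\|_2^2\le n\bar\kappa_1^2,\qquad \|W'\epsilon\|_\infty\le\sigma_0\sqrt{2\log(pq)}.
\end{equation}
Their one remaining condition bounds the largest restricted eigenvalue of the true model by a constant $\bar\kappa$, which does not enter (\ref{eq:source}). It follows from (\ref{eq:extra}) with $\bar\kappa=s\bar\kappa_1^2$.

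Two $s$-sparse vectors differ on some $S\in\Delta_{2s}$. The instruments of any model containing $S$ can tell them apart, and so can any average of these instrument sets. We use this freedom to make the averages for different $S$ resemble one another. They then share most of their noise, and little is lost in the maximum over $S$.

Append $\bar t$ zero columns to $W$, and use them to fill each $T_\delta$ up to exactly $\bar t$ indices. Let $\nu_\delta$ be the uniform distribution on these indices. For $U\in\Delta_{\bar s}$ and a probability vector $\mu\in\rset^{q+\bar t}$, set
\[
\Cset_U\eqdef\operatorname{conv}\{\nu_\delta:\ U\subseteq\delta\in\Delta_{\bar s}\},\qquad G(\mu)\eqdef\sum_k\mu_kW_kW_k'.
\]
The sets $\Cset_U$ are non-empty, compact and convex, and they decrease as $U$ grows. Also $\tr G(\mu)\le1$. Put
\[
K\eqdef\Big\lfloor\frac{\bar s}{2s}\Big\rfloor,\qquad
\psi(s)\eqdef\frac s{\bar s}\min\Big\{\log\Big(1+\frac q{\bar t}\Big),\ s\log\frac{ep}s\Big\}.
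\]
According to whether the first or the second term attains this minimum, take
\begin{equation}\label{eq:phi}
\phi(\mu)=\sum_k\mu_k\log\mu_k\qquad\text{or}\qquad\phi(\mu)=-\log\det\big(I_n+KG(\mu)\big).
\end{equation}
Let $f(U)\eqdef\min_{\Cset_U}\phi$. Among the sets $U$ of size at most $2s(K-1)$, fix one that minimizes
\[
\max_{S\in\Delta_{2s}}f(U\cup S)-f(U).
\]
For $S\in\Delta_{2s}$, let $\mu_S$ minimize $\phi$ on $\Cset_{U\cup S}$. All minimizers are chosen measurably. In the first case of (\ref{eq:phi}) the $\mu_S$ are maximum entropy weights and do not depend on the data. In the second case they depend on the data only through $W$. Define a seminorm on $\rset^n$ and an estimator by
\[
N_s(u)\eqdef\max_{S\in\Delta_{2s}}\sqrt{u'G(\mu_S)u},\qquad
\hat\theta\in\operatorname*{argmin}_{\|\theta\|_0\le s}N_s(y-X\theta).
\]
The squared criterion is a maximum of GMM criteria with diagonal weight matrices. It uses neither $\sigma_0$ nor $\uk$.

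\begin{theorem}\label{thm:upper}
Assume H\ref{H1} and $2s\le\bar s$. For $\alpha\in(0,1)$ set
\[
r_\alpha^2\eqdef400\,V\big(\log(2/\alpha)+\psi(s)\big).
\]
Then for every rule $T$,
\[
\PP\big(\e_T\cap\{\|\hat\theta-\theta_\star\|_2>r_\alpha\}\big)\le\alpha.
\]
\end{theorem}
\begin{proof}See Section \ref{sec:pf:upper}.\end{proof}

The same rate can be reached without knowing $s$, or by a quasi-posterior.

\begin{corollary}\label{cor:adapt}
Under the assumptions of Theorem \ref{thm:upper}, the following hold.
\begin{enumerate}
\item There is an estimator $\tilde\theta$, depending on $T$, $\sigma_0$ and $\alpha$ but not on $s$, such that $\PP(\e_T\cap\{\|\tilde\theta-\theta_\star\|_2>2r_\alpha\})\le\alpha$.
\item Let $\Pi_0$ be a prior on the $s$-sparse vectors, and let
\[
\Pi(\mathrm d\theta\mid z)\propto\exp\Big(-\frac{\bar t}{2\lambda}N_s(y-X\theta)^2\Big)\Pi_0(\mathrm d\theta).
\]
Suppose $\lambda>0$ is small enough that
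\[
\Pi_0\big(\bar\kappa_1\|\theta-\theta_\star\|_1\le\sigma_0\sqrt{\bar t/n}\big)\ge e^{-\sigma_0^2\bar t/\lambda}.
\]
Then, outside an event of probability $\alpha$, the event $\e_T$ and the first inequality in (\ref{eq:extra}) imply $\Pi(\|\theta-\theta_\star\|_2>2r_\alpha\mid z)\le e^{-\sigma_0^2\bar t/\lambda}$.
\end{enumerate}
\end{corollary}
\begin{proof}See Section \ref{sec:pf:adapt}.\end{proof}

\begin{remark}
The contraction theorem of \citet{sabnis} does not hold as stated, so a change of criterion is needed. Their quasi-likelihood is at most one. It equals one at the empty model whenever $T_\emptyset=\emptyset$. Their prior gives that model mass at least $(1-p^{-u-1})^p\ge1-p^{-u}$, for a constant $u>0$. Their quasi-posterior therefore gives it mass at least $1-p^{-u}$, whatever the data.

Now take $n=p=q$, $x_i=w_i\sim N(0,I_p)$, independent standard normal errors, $T_\delta=\delta$, $\bar s=2$ and $\theta_\star=\mathbf e_1$. With their tuning parameters set to $\lambda=\log(pq)$ and $\rho=1$, their theorem asserts concentration at $\mathbf e_1$, a contradiction. Their proof applies the restricted eigenvalue of $\delta$ to $\theta-\theta_\star$, which need not be supported on $\delta$. \citet{fanliao} avoid the issue by excluding $\theta=0$ and assuming global separation. We use none of the results of \citet{sabnis}.
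\end{remark}

\begin{remark}
The condition $2s\le\bar s$ is needed for identification. Suppose $\bar s<2s\le p$. Let $h=\mathbf 1_{\{1,\ldots,2s\}}$, $x_i=w_i\sim N(0,I_p-hh'/(2s))$ and $T_\delta=\delta$. The principal submatrices of this covariance of size at most $\bar s$ have eigenvalues at least $1/(2s)$. So $\PP(\e_T)\to1$ as $n\to\infty$, with $\uk=c/s^2$. But $x_i'h=0$, and every multiple of $h$ is a difference of two $s$-sparse vectors.
\end{remark}

\section{Lower bounds and least favorable designs}\label{sec:lower}
Say that an estimator \emph{has radius $r$ under $T$} if
\[
\PP\big(\e_T\cap\{\|\hat\theta-\theta_\star\|_2>r\}\big)\le1/5\quad\text{for every law satisfying H\ref{H1}}.
\]
Let $r_{\rm known}$ be the infimum of the $r$ such that, for every rule, some estimator has radius $r$ under that rule. Let $r_{\rm unknown}$ be the infimum of the $r$ such that a single estimator has radius $r$ under every rule. We compare them under the following conditions, where $C_\star$ is a large absolute constant.

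\begin{assumption}\label{H2}
$2s\le\bar s$, $\ 2\bar s\le\bar t\le p^{1/3}$, $\ q\ge p\bar t/\bar s$, $\ n\ge C_\star\bar s\bar t\log q$, and $p\ge C_\star$.
\end{assumption}

The usual choice of two instruments per regressor has $\bar t=2\bar s$ and $q=2p$. The condition on $n$ is the one that makes (\ref{eq:source}) small when its constants are of order one, and it allows $p\ge n$.

Let $\e_T^+$ be the event on which $\e_T$ holds and (\ref{eq:extra}) holds with $\bar\kappa_1^2=C_0\uk$, for an absolute constant $C_0$. On $\e_T^+$ all the design conditions of \citet{sabnis} are met.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C_0,C_\star>0$ such that, under H\ref{H2}, the following hold for all $\sigma_0,\uk>0$.
\begin{enumerate}
\item There is a rule $T$ with this property. For every estimator $\hat\theta$, some Gaussian law satisfying H\ref{H1} has $\PP(\e_T^+)\ge0.9$ and, with probability at least $1/3$,
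\[
\|\hat\theta-\theta_\star\|_2^2\ge cV\Big(1+\frac s{\bar s}\log p+\frac{s^2}{\bar s^2}\min\{\log q,\ \bar s\log p\}\Big).
\]
\item For every estimator $\hat\theta$, there are a rule $T$ and a Gaussian law satisfying H\ref{H1} such that $\PP(\e_T^+)\ge0.9$ and, with probability at least $1/3$,
\[
\|\hat\theta-\theta_\star\|_2^2\ge cV\log q.
\]
\end{enumerate}
In both parts at most one regressor is endogenous, and $\hat\theta$ may be randomized.
\end{theorem}
\begin{proof}See Section \ref{sec:pf:lower}.\end{proof}

A draw from a quasi-posterior is a randomized estimator. The theorem therefore limits the contraction rate for every prior and every quasi-likelihood.

\begin{corollary}\label{cor:minimax}
Under H\ref{H2}, $r_{\rm unknown}^2\asymp V\log q$. Suppose moreover that, for some $A\ge1$, one of the conditions $q\le p^A$, $\bar s\le As$ or $q\ge p^{\bar s/A}$ holds. Then, with constants depending only on $A$,
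\[
r_{\rm known}^2\asymp V\Big(1+\frac s{\bar s}\min\{\log q,\ s\log p\}\Big).
\]
In particular, if $q\le p^A$, then $r_{\rm unknown}^2/r_{\rm known}^2\asymp\min\{\bar s/s,\log q\}$.
\end{corollary}
\begin{proof}See Section \ref{sec:pf:minimax}.\end{proof}

We now describe the two designs. The regressors are indexed by $0,\ldots,p-1$, and the observation index is dropped. For integers $m\ge k$, fix $k$ disjoint groups of size $\lfloor m/k\rfloor$ in $\{1,\ldots,m\}$. An \emph{$(m,k)$-transversal} is a set with one index from each group. Put $a_m^2\eqdef(\log m)/(12n)$.

\medskip
\noindent\textbf{Setup 1 (known rule).}
Let $d=\lfloor\bar t/(2\bar s)\rfloor\ge1$. Let $b$ be the largest integer in $[1,\bar s]$ with $2dp^b\le q$, which exists by H\ref{H2}. Put $\tau=\sqrt{b/(2\bar s)}$. With $g_0,\ldots,g_{p-1},\xi,\zeta$ independent standard normal, set
\[
x_0=\frac{g_0}{\sqrt{\bar s}}+\xi,\qquad x_j=g_j+\tau\frac{g_0}{\sqrt{\bar s}}\quad(j\ge1).
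\]
Each instrument is a signal plus its own independent standard normal noise. The signals are as follows.
\begin{itemize}
\item There are $d\bar s$ instruments with signal $g_0$.
\item For each pair $(j,B)$ with $j\in B\subseteq\{1,\ldots,p-1\}$ and $|B|\le b$, there are $d$ instruments with signal $g_j+|B|^{-1/2}\sum_{l\in B}g_l$.
\item All remaining instruments have signal zero.
\end{itemize}
Each pair $(j,B)$ can be listed as a $b$-tuple starting with $j$, with repetitions allowed. So the first two kinds use at most $d\bar s+dp^b\le q$ instruments.

To define $T_\delta$, split $\delta\setminus\{0\}$ in a fixed way into at most $\lceil\bar s/b\rceil\le\tau^{-2}$ blocks of size at most $b$. Take the instruments of all pairs $(j,B)$ with $B$ a block. If $0\in\delta$, add those with signal $g_0$. Then $|T_\delta|\le2d\bar s\le\bar t$.

For a coefficient $\theta$ with $|\theta_0|\le1$, and for $0<\varsigma\le1$, let $\epsilon=\varsigma\zeta-\theta_0\xi$. The response is
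\begin{equation}\label{eq:reduced}
y=x'\theta+\epsilon=\sum_{j\ge1}\theta_jg_j+\Big(\theta_0+\tau\sum_{j\ge1}\theta_j\Big)\frac{g_0}{\sqrt{\bar s}}+\varsigma\zeta.
\end{equation}
Thus $\theta_0$ is confounded with $\tau$ times the sum of the other coefficients. A larger $q$ permits larger blocks, and these let $\e_T$ hold with a larger $\tau$. This is how $\log q$ enters the lower bound.

\medskip
\noindent\textbf{Setup 2 (unknown rule).}
Let $m=q-p+1$, $k=\bar t-\bar s$ and $\beta=a_m\sqrt k$. The $q$ instruments $w_1,\ldots,w_{p-1},g_1,\ldots,g_m$ are independent standard normal. Given an $(m,k)$-transversal $S$ and a sign, let
\[
\xi_\pm=a_m\sum_{l\in S}g_l+\sqrt{1-\beta^2}\,\zeta,
\]
where $\zeta$ and $\xi_\mp$ are further independent standard normal variables. Set
\[
x_0=\frac{\xi_++\xi_-}{\sqrt2},\qquad y=\frac{\xi_+-\xi_-}{\sqrt2},\qquad x_j=\beta w_j\quad(j\ge1).
\]
Then $\theta_\star=\pm\mathbf e_0$ and $\epsilon=\mp\sqrt2\,\xi_\mp$. The set $T_\delta$ consists of the $w_j$ with $j\in\delta\setminus\{0\}$ and the $g_l$ with $l\in S$.

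\begin{remark}
\begin{itemize}
\item The instruments of Setup 1 are correlated, but their correlation matrix is $\succeq I_q/5$. Taking $b=1$ in the proof gives the bound $cV(1+(s/\bar s)\log p)$ for a rule in which each regressor brings its own instruments.
\item In Setup 2 the relevant instruments are too weak to be found from the data. This is permitted because H\ref{H1} does not bound the first-stage errors. We claim no separation under further assumptions that would allow the rule to be learned.
\item We have not determined $r_{\rm known}$ when both $\bar s\gg s$ and $\log p\ll\log q\ll\bar s\log p$. There, the bounds of Theorems \ref{thm:upper} and \ref{thm:lower} on $r_{\rm known}^2$ differ by a factor $O(\bar s/s)$ at most.
\end{itemize}
\end{remark}

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:pf:upper}
The first lemma is a simple form of the inequality of \citet{hsu}.

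\begin{lemma}\label{lem:quad}
Assume H\ref{H1}. Let $E\succeq0$ be an $n\times n$ function of $W$ with $\tr E\le1$ and $\|E\|_2\le\eta$, for a constant $\eta>0$. Then, for all $x\ge0$,
\[
\PE\exp\Big(\frac{\epsilon'E\epsilon}{4\eta\sigma_0^2}\Big)\le e^{1/(2\eta)},\qquad
\PP\big(\epsilon'E\epsilon>\sigma_0^2(2+4\eta x)\big)\le e^{-x}.
\]
\end{lemma}
\begin{proof}
Let $Z\sim N(0,I_n)$ be independent of the data. The exponential in the statement equals $\PE_Z\exp\big(Z'E^{1/2}\epsilon/(\sigma_0\sqrt{2\eta})\big)$. By H\ref{H1}, its conditional mean given the instruments is at most
\[
\PE_Z\exp\Big(\frac{Z'EZ}{4\eta}\Big)=\det\Big(I_n-\frac E{2\eta}\Big)^{-1/2}\le\exp\Big(\frac{\tr E}{2\eta}\Big).
\]
Here we used $-\log(1-t)\le2t$ on $[0,1/2]$. The tail bound is Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:greedy}
Suppose the values of $\phi$ on $\Cset_\emptyset$ lie in an interval of length $D$. Then the set $U$ chosen in Section \ref{sec:model} satisfies $f(U\cup S)-f(U)\le D/K$ for all $S\in\Delta_{2s}$.
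\end{lemma}
\begin{proof}
Otherwise every set of size at most $2s(K-1)$ can be enlarged by at most $2s$ indices so that $f$ increases by more than $D/K$. Start from the empty set and do this $K$ times. The final set has size at most $2sK\le\bar s$, and $f$ has increased by more than $D$. This is impossible.
\end{proof}

\begin{lemma}\label{lem:noise}
Under H\ref{H1}, with probability at least $1-\alpha$,
\[
N_s(\epsilon)^2\le100\,\sigma_0^2\big(\log(2/\alpha)+\psi(s)\big).
\]
\end{lemma}
\begin{proof}
Write $\ell=\log(2/\alpha)$ and $\pi=\mu_\emptyset$. Then $\pi$ minimizes $\phi$ on $\Cset_U$, and each $\mu_S$ belongs to $\Cset_U$. So the derivative of $\phi$ at $\pi$ in the direction $\mu_S-\pi$ is non-negative. We also have $1/K\le4s/\bar s$.

\emph{Entropy case.} Every $\mu\in\Cset_\emptyset$ has components at most $1/\bar t$, so $-\log(q+\bar t)\le\phi(\mu)\le-\log\bar t$. We may thus take $D=\log(1+q/\bar t)$.

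The directional derivative would be $-\infty$ if $\mu_{S,k}>0=\pi_k$ for some $k$. Hence $\mu_S$ is supported within the support of $\pi$, and $\sum_k(\mu_{S,k}-\pi_k)\log\pi_k\ge0$. With Lemma \ref{lem:greedy}, this bounds the Kullback--Leibler divergence:
\[
\KL(\mu_S\|\pi)=\phi(\mu_S)-\phi(\pi)-\sum_k(\mu_{S,k}-\pi_k)\log\pi_k\le\frac DK\le4\psi(s).
\]
Let $u_k=(W_k'\epsilon)^2/(4\sigma_0^2)$. Jensen's inequality gives, for every $S$,
\[
\frac{\epsilon'G(\mu_S)\epsilon}{4\sigma_0^2}=\sum_k\mu_{S,k}u_k\le\KL(\mu_S\|\pi)+\log\sum_k\pi_ke^{u_k}.
\]
The last sum does not depend on $S$. By Lemma \ref{lem:quad} with $E=W_kW_k'$ and $\eta=1$, its mean is at most $2$. So it is at most $2/\alpha$ with probability at least $1-\alpha$. On that event $N_s(\epsilon)^2\le\sigma_0^2(4\ell+16\psi(s))$.

\emph{Determinant case.} Since $0\le\log\det(I_n+KG(\mu))\le K\tr G(\mu)\le K$, we may take $D=K$. Put
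\[
M=I_n+KG(\pi),\qquad M_S=I_n+KG(\mu_S).
\]
Let $\lambda_1,\ldots,\lambda_n>0$ be the eigenvalues of $M^{-1/2}M_SM^{-1/2}$. The sign of the directional derivative gives
\[
\sum_i(\lambda_i-1)=\tr\big(M^{-1}(M_S-M)\big)\le0.
\]
Lemma \ref{lem:greedy} gives $-\sum_i\log\lambda_i\le1$. Adding the two, $\sum_i(\lambda_i-1-\log\lambda_i)\le1$. Each term is non-negative and $3-\log4>1$, so every $\lambda_i$ is at most $4$. Thus $M_S\preceq4M$, that is,
\[
G(\mu_S)-4G(\pi)\preceq\frac3KI_n.
\]
Let $E_S$ be the positive part of the left side, and let $P$ be the projection onto the range of $E_S$. Then
\[
G(\mu_S)\preceq4G(\pi)+E_S,\qquad\|E_S\|_2\le\frac3K,\qquad\tr E_S\le\tr\big(PG(\mu_S)\big)\le1.
\]
All these matrices are functions of $W$. Apply Lemma \ref{lem:quad} to $G(\pi)$ with $\eta=1$ and $x=\ell$. Apply it to each $E_S$ with $\eta=3/K$ and $x=\ell+\log|\Delta_{2s}|$, where $\log|\Delta_{2s}|\le2s\log(ep/s)$. By a union bound, with probability at least $1-\alpha$,
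\[
\frac{N_s(\epsilon)^2}{\sigma_0^2}\le4(2+4\ell)+2+\frac{12}K\Big(\ell+2s\log\frac{ep}s\Big)\le10+28\ell+96\psi(s).
\]
Since $10\le15\ell$, the lemma follows.
\end{proof}

We can now prove the theorem. Let $h$ have support $S\in\Delta_{2s}$. The matrix $G(\mu_S)$ is a convex combination of matrices $W_{T_\delta}W_{T_\delta}'/\bar t$ with $S\subseteq\delta$. Hence, on $\e_T$,
\begin{equation}\label{eq:ident}
\|h\|_2^2\le\frac{\bar t}{n\uk}N_s(Xh)^2=\frac V{\sigma_0^2}N_s(Xh)^2.
\end{equation}
By the triangle inequality and the definition of $\hat\theta$,
\[
N_s\big(X(\hat\theta-\theta_\star)\big)\le N_s(y-X\hat\theta)+N_s(\epsilon)\le2N_s(\epsilon).
\]
The theorem follows from (\ref{eq:ident}) and Lemma \ref{lem:noise}. \qed

\subsection{Proof of Corollary \ref{cor:adapt}}\label{sec:pf:adapt}
(1) The function $\psi$ is non-decreasing. For $j\ge1$, let $k_j$ be the largest integer $k\in[1,\bar s/2]$ with $\psi(k)\le j$, skipping $j$ if there is none. Call $\theta$ feasible if $\|\theta\|_0\le\bar s/2$ and
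\[
N_{k_j}(y-X\theta)^2\le100\sigma_0^2\big(\log(2/\alpha)+2j\big)\quad\text{for all $j$ with }k_j\ge\|\theta\|_0.
\]
Let $\tilde\theta$ be a sparsest feasible vector, or zero if there is none.

By Lemma \ref{lem:noise} at the levels $\alpha2^{-j}$, the vector $\theta_\star$ is feasible with probability at least $1-\alpha$. In that case $\|\tilde\theta\|_0\le s$. Take $j=\lceil\psi(s)\rceil$, so that $k_j\ge s$. Both vectors satisfy the $j$th constraint. On $\e_T$, inequality (\ref{eq:ident}) at sparsity $k_j$ gives
\[
\|\tilde\theta-\theta_\star\|_2^2\le400V\big(\log(2/\alpha)+2+2\psi(s)\big)\le4r_\alpha^2.
\]

(2) By (\ref{eq:extra}), $N_s(Xh)\le\bar\kappa_1\sqrt{n/\bar t}\,\|h\|_1$ for all $h$. So $N_s(y-X\theta)\le N_s(\epsilon)+\sigma_0$ on the ball in the prior mass condition. Restricting the normalizing constant to this ball gives
\[
\Pi\big(N_s(y-X\theta)>N_s(\epsilon)+3\sigma_0\mid z\big)\le e^{-2\sigma_0^2\bar t/\lambda}\,e^{\sigma_0^2\bar t/\lambda}.
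\]
Every other $s$-sparse $\theta$ has $N_s(X(\theta-\theta_\star))\le2N_s(\epsilon)+3\sigma_0$. On the event of Lemma \ref{lem:noise}, (\ref{eq:ident}) then gives $\|\theta-\theta_\star\|_2\le r_\alpha+3\sqrt V\le2r_\alpha$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:pf:lower}
We use two standard facts, both valid for randomized estimators \citep[Chapter 2]{tsybakov}.
\begin{itemize}
\item (Le Cam.) Suppose two mixtures of laws are within $1/3$ in total variation, and every parameter of one is at distance at least $2r$ from every parameter of the other. Then under one of these laws the estimation error is at least $r$ with probability at least $1/3$.
\item (Fano.) Suppose $M$ laws have pairwise divergences at most $D$ and parameters at least $2r$ apart. Then under one of them the error is at least $r$ with probability at least $1-(D+\log2)/\log M$.
\end{itemize}
The next lemma is the usual second moment bound for detection in sparse regression \citep{ingster,verzelen}.

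\begin{lemma}\label{lem:detect}
Let $g\sim N(0,I_m)$ and $\zeta\sim N(0,1)$ be independent. Assume $1\le k\le(2m)^{1/3}$ and $ka_m^2\le1/2$. Let $Q_S$ be the law of $n$ independent copies of
\[
\Big(g,\ a_m\sum_{l\in S}g_l+\sqrt{1-ka_m^2}\,\zeta\Big).
\]
Let $\bar Q$ be the average of $Q_S$ over all $(m,k)$-transversals, and let $Q_0$ be the law of $n$ independent copies of $(g,\zeta)$. If $m$ exceeds an absolute constant, then $\bar Q$ and $Q_0$ are within $1/6$ in total variation.
\end{lemma}
\begin{proof}
One observation under $Q_S$ has covariance $I+H_S$, where
\[
H_S=a_m\begin{pmatrix}0&\mathbf 1_S\\\mathbf 1_S'&0\end{pmatrix},\qquad\|H_S\|_2<1.
\]
For two transversals $S$ and $R$, a Gaussian integral gives
\[
\int\frac{\mathrm dQ_S\,\mathrm dQ_R}{\mathrm dQ_0}=\det(I-H_SH_R)^{-n/2}=\big(1-a_m^2|S\cap R|\big)^{-n}\le m^{|S\cap R|/6}.
\]
For independent uniform $S$ and $R$, the overlap $|S\cap R|$ is binomial with $k$ trials and success probability $1/\lfloor m/k\rfloor\le2k/m$. Therefore
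\[
1+\chi^2(\bar Q,Q_0)\le\exp(2k^2m^{-5/6})\le\exp(4m^{-1/6}).
\]
The total variation distance is at most $\frac12\sqrt{\chi^2}$, which tends to zero.
\end{proof}

\subsubsection{Common reductions}
Rescaling $y$ changes $\sigma_0$, and rescaling $x$ changes $\uk$ and $\bar\kappa_1^2$ in the same proportion. In both cases squared errors scale as $V$ does. It therefore suffices to treat $\sigma_0=2$ and one convenient value of $\uk$.

In both setups $\epsilon$ is Gaussian with variance at most $2$ and independent of the instruments. So the error condition in H\ref{H1} holds. The second inequality in (\ref{eq:extra}) fails with probability at most $2q(pq)^{-2}$.

Let $\Gamma=\PE(wx')$ and $\hat\Gamma=n^{-1}\sum_iw_ix_i'$. A subscript $T_\delta$ selects rows. Bernstein's inequality for products of Gaussian variables and a union bound show that, with probability at least $1-1/q$,
\begin{equation}\label{eq:conc}
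|\hat\Gamma_{lj}-\Gamma_{lj}|\le C_1\sqrt{\PE(w_l^2)\,\PE(x_j^2)\,\frac{\log q}n},\qquad
\frac12\le\frac{\sum_iw_{il}^2}{n\,\PE(w_l^2)}\le2
\end{equation}
for all $l$ and $j$. Here $C_1$ is absolute, and $C_\star$ is chosen after $C_1$. All instruments have variance between $1$ and $5$. So (\ref{eq:conc}) implies, for all $h\in\rset^p$,
\[
\tfrac1{10}\|\hat\Gamma_{T_\delta}h\|_2^2\le n^{-1}\|W_{T_\delta}'Xh\|_2^2\le2\|\hat\Gamma_{T_\delta}h\|_2^2.
\]
Put $\beta=\sqrt d$ in Setup 1, and keep $\beta=a_m\sqrt k$ in Setup 2. We will show that, with probability at least $0.95$,
\begin{equation}\label{eq:goal}
\|\hat\Gamma_{T_\delta}h\|_2\ge c_2\beta\|h\|_2,\qquad\|\hat\Gamma_{T_\delta}\mathbf e_j\|_2\le C_2\beta
\end{equation}
for all $\delta\in\Delta_{\bar s}$, all $h\in\rset^p_\delta$ and all $j$, with absolute constants $c_2,C_2$. This gives $\PP(\e_T^+)\ge0.9$ with $\uk=c_2^2\beta^2/10$ and $C_0=20C_2^2/c_2^2$. For this value of $\uk$,
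\begin{equation}\label{eq:V}
V\le\frac{C\bar t}{n\beta^2}.
\end{equation}

\subsubsection{Proof of part (1)}
We use Setup 1 and first check (\ref{eq:goal}). Let $h\in\rset^p_\delta$. Write $\Sigma_B=\sum_{j\in B}h_j$ for each block $B$ of $\delta$, and $\Sigma=\sum_B\Sigma_B$.

An instrument of the pair $(j,B)$ has covariance $h_j+|B|^{-1/2}\Sigma_B$ with $x'h$. An instrument with signal $g_0$ has covariance $(h_0+\tau\Sigma)/\sqrt{\bar s}$. Hence, if $0\in\delta$,
\[
\frac1d\|\Gamma_{T_\delta}h\|_2^2=\sum_{j\ge1}h_j^2+\sum_B\big(1+2|B|^{-1/2}\big)\Sigma_B^2+(h_0+\tau\Sigma)^2.
\]
There are at most $\tau^{-2}$ blocks, so $\sum_B\Sigma_B^2\ge\tau^2\Sigma^2$. Also $\tau^2\Sigma^2+(h_0+\tau\Sigma)^2\ge h_0^2/2$. Thus
\[
\|\Gamma_{T_\delta}h\|_2^2\ge\frac d2\|h\|_2^2.
\]
If $0\notin\delta$, the last term of the identity is absent and $h_0=0$, so the same bound holds. The same covariances give $\|\Gamma_{T_\delta}\mathbf e_j\|_2^2\le5d$ for every $j$, whether or not $j\in\delta$.

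The regressors have variance at most $2$. Under (\ref{eq:conc}), a submatrix of $\hat\Gamma-\Gamma$ with at most $2d\bar s$ rows and $\bar s$ columns has squared Frobenius norm at most
\[
20C_1^2\,d\bar s^2\,\frac{\log q}n\le\frac{10C_1^2d}{C_\star}.
\]
For $C_\star$ large, (\ref{eq:goal}) follows. Since $d\ge\bar t/(4\bar s)$, (\ref{eq:V}) gives $V\le C\bar s/n$.

We now consider three testing problems based on (\ref{eq:reduced}). We may reveal $g_0,\ldots,g_{p-1}$ to the estimator. Given these variables, $(x,w)$ is independent of $y$ and its law does not depend on the parameters. So it suffices to compare the laws of $(g,y)$. Let $m=p-1$ and $a=a_m$.

\emph{First term.} Take $\varsigma=1$, and compare $\theta=0$ with $\theta=\sqrt{\bar s/(3n)}\,\mathbf e_0$. The divergence is $1/6$, so the total variation distance is below $1/3$ by Pinsker's inequality. Le Cam's bound gives a squared error of at least $\bar s/(12n)$.

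\emph{Second term.} Take $\varsigma=1$ and $\theta=a\mathbf 1_S$, with $S$ an $(m,s)$-transversal. The coefficient of $g_0$ in (\ref{eq:reduced}) is the same for all $S$. Let $L=\lfloor m/s\rfloor$, so that $L\ge4\sqrt p$ by H\ref{H2}.

At most $2^sL^{s/2}$ transversals differ from a given one in fewer than $s/2$ groups. A greedy choice therefore gives $M\ge(L/4)^{s/2}\ge p^{s/4}$ transversals that pairwise differ in at least $s/2$ groups. Their parameters satisfy
\[
sa^2\le\|\theta-\tilde\theta\|_2^2\le2sa^2,
\]
and the divergences are at most $nsa^2\le(s\log p)/12$. Fano's bound gives a squared error of at least $sa^2/4\ge cs(\log p)/n$, with probability at least $2/3-4\log2/\log p\ge1/3$.

\emph{Third term.} Suppose $s\ge2$, and let $k=s-1$. Compare $\theta=0$, $\varsigma=1$ with the uniform mixture over $(m,k)$-transversals $S$ of
\[
\theta=a\mathbf 1_S-\tau ak\,\mathbf e_0,\qquad\varsigma^2=1-ka^2.
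\]
These vectors are $s$-sparse. By H\ref{H2} we have $|\theta_0|\le1$, $ka^2\le1/2$ and $k\le(2m)^{1/3}$. The coefficient of $g_0$ in (\ref{eq:reduced}) vanishes, so Lemma \ref{lem:detect} applies. Le Cam's bound gives a squared error of at least
\[
\frac{\tau^2a^2k^2}4\ge c\,\frac{s^2b\log p}{\bar sn}.
\]
For $s=1$ a bound of this order already follows from the second term, since $b\le\bar s$.

If $b<\bar s$, then $q<2dp^{b+1}\le p^{3b}$. So in all cases $b\log p\ge\frac13\min\{\log q,\bar s\log p\}$. The largest of the three lower bounds is therefore at least
\[
c\,\frac{\bar s}n\Big(1+\frac s{\bar s}\log p+\frac{s^2}{\bar s^2}\min\{\log q,\ \bar s\log p\}\Big).
\]
Since $V\le C\bar s/n$, part (1) follows.

\subsubsection{Proof of part (2)}
We use Setup 2. By H\ref{H2}, $m\ge q/2$, $\bar s\le\bar t/2\le k\le(2m)^{1/3}$ and $\beta^2\le1/2$.

The data are a fixed function of the instruments and $(\xi_+,\xi_-)$. For either sign, average the law over $S$. By Lemma \ref{lem:detect}, the average is within $1/6$ of the law under which all these variables are independent standard normal. The two averages are thus within $1/3$ of each other, and their parameters are $\pm\mathbf e_0$. By Le Cam's bound, for some sign and some $S$, we have $\|\hat\theta-\theta_\star\|_2\ge1$ with probability at least $1/3$. By (\ref{eq:V}),
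\[
V\log q\le\frac{C\bar t\log q}{k\log m}\le C.
\]

It remains to check (\ref{eq:goal}) for every sign and every $S$. Let $\gamma\in\rset^k$ be the part of column $0$ of $\hat\Gamma$ in the rows of the $g_l$, $l\in S$. Then
\[
\|\PE\gamma\|_2=\frac\beta{\sqrt2},\qquad\PE\|\gamma-\PE\gamma\|_2^2\le\frac{2k}n=\frac{24\beta^2}{\log m}.
\]
For $C_\star$ large, Markov's inequality gives $\beta/2\le\|\gamma\|_2\le\beta$ with probability at least $0.99$. Assume this and (\ref{eq:conc}).

Fix $\delta$ and put $J=\delta\setminus\{0\}$. Let $\gamma^J$ be the part of column $0$ of $\hat\Gamma$ in the rows of the $w_j$, $j\in J$. Its mean is zero. Since $\log q\le2\log m$ and $\bar s\le k$,
\[
\|\gamma^J\|_2\le C_1\sqrt{\bar s(\log q)/n}\le5C_1\beta.
\]
For $h\in\rset^p_\delta$ we have $\hat\Gamma_{T_\delta}h=u+\rho$, where
\[
u=\begin{pmatrix}\beta h_J+h_0\gamma^J\\h_0\gamma\end{pmatrix},\qquad
\|\rho\|_2\le C_1\beta\sqrt{\frac{\bar s\bar t\log q}n}\,\|h\|_2\le\frac{C_1\beta}{\sqrt{C_\star}}\|h\|_2.
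\]
The second block of $u$ gives $\beta|h_0|\le2\|u\|_2$. The first block then gives $\beta\|h_J\|_2\le(1+10C_1)\|u\|_2$. Hence
\[
\|u\|_2\ge\frac{\beta\|h\|_2}{3+10C_1},
\]
and the first inequality in (\ref{eq:goal}) holds for $C_\star$ large.

Column $0$ of $\hat\Gamma_{T_\delta}$ has norm at most $(1+5C_1)\beta$. Every other column has norm at most $\beta+C_1\beta\sqrt{\bar t(\log q)/n}\le2\beta$. This proves (\ref{eq:goal}) and the theorem. \qed

\subsection{Proof of Corollary \ref{cor:minimax}}\label{sec:pf:minimax}
Let $\hat\theta$ minimize $\|W'(y-X\theta)\|_\infty$ over the $s$-sparse vectors. For any rule, on $\e_T$,
\[
n\uk\|\hat\theta-\theta_\star\|_2^2\le\bar t\,\|W'X(\hat\theta-\theta_\star)\|_\infty^2\le4\bar t\,\|W'\epsilon\|_\infty^2.
\]
With probability at least $4/5$, $\|W'\epsilon\|_\infty^2\le2\sigma_0^2\log(10q)$. So $r_{\rm unknown}^2\le8V\log(10q)$. Theorem \ref{thm:upper} with $\alpha=1/5$ bounds $r_{\rm known}^2$ by a constant times (\ref{eq:rate}).

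Since $1/3-1/10>1/5$, the two parts of Theorem \ref{thm:lower} bound $r_{\rm known}^2$ and $r_{\rm unknown}^2$ from below. In part (1), the first two terms match (\ref{eq:rate}) if $q\le p^A$. The first and third terms match it if $\bar s\le As$ or $q\ge p^{\bar s/A}$. \qed

\end{document}
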